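# The Exact Price of Ranks in Aggregating Differential Expression Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $J$ independent studies of equal quality rank the same $n$ genes, a known number of which are differentially expressed. Huang (2019) showed that the Peer Reinforced Ranker has the optimal error exponent when first $n\to\infty$ and then $J\to\infty$. We remove the iterated limit and sharpen the comparison of exponents to a comparison of losses.

We construct a polynomial-time classifier that sees only the ranks. Our benchmark is the best classifier that sees the test statistics and knows their distributions. Both select the known number of genes. Suppose the likelihood ratio is continuous and bounded away from zero and infinity, and differentially expressed genes rank earlier on average. Then the ratio of the two losses is $e^{o(J)}$ as $n\to\infty$, uniformly in $J\ge2$, so it tends to one for every fixed $J\ge 2$.

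Under a further smoothness condition the ratio is $\exp\{\kappa J/n+o(1+J/n)\}$, with an explicit constant $\kappa>0$. No rank-based classifier does better to this order, even if it knows the distributions. Under these conditions, ranks are as good as the statistics exactly when $J=o(n)$.

## 1 Introduction

Studies that search for differentially expressed (DE) genes are often run on different platforms, and their test statistics cannot be pooled. A common remedy is to keep only the order in which each study places the genes. We ask how much accuracy this gives up.

Huang [12] introduced the Peer Reinforced Ranker (PR-Ranker). It labels genes provisionally from the other lists, smooths these labels to estimate the chance that a given rank holds a DE gene, and adds the estimated log odds. Theorem 3.2.1 of [12] states that its loss satisfies

$$\lim_{J\to\infty}\lim_{n\to\infty}J^{-1}\log\mathcal L_{\rm PR}=\rho ,$$

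and that no rank-based classifier has a smaller exponent. Huang also shows that access to the statistics does not improve $\rho$.

This leaves two questions. The theorem allows a loss that exceeds the optimum by a factor $e^{o(J)}$, so it gives no guarantee for a fixed number of lists. It also sends $n$ to infinity first, so it cannot detect the information that ranking destroys. We answer both questions for a refinement of PR-Ranker, which we call the *Peer Corrected Ranker* (PC-Ranker).

## 2 Review of Existing Methods

**Aggregation without labels.** Parisi et al. [14], and Ahsen, Vogel and Stolovitzky [1] for ranked data, estimate the quality of each source from covariances between sources. Hall and Zhou [11] identify the components of a nonparametric mixture from conditionally independent coordinates. Our estimator for few lists uses the same principle.

**Optimal error rates.** Gao, Lu and Zhou [7] obtain the Chernoff exponent for categorical crowdsourced labels. Dreveton et al. [6] prove the corresponding lower bound for general mixtures and attain it in parametric families. Gassiat, Kaddouri and Naulet [9] study the Bayes risk of nonparametric clustering. Butucea et al. [4] treat known densities and a known number $m$ of signals. They show that selecting the $m$ largest likelihood ratios is optimal for exact recovery, and is within a factor two of the unconstrained minimax Hamming risk.

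**Information in ranks.** Bickel and Ritov [3] prove local asymptotic normality of ranks in transformation models. Sturm–Liouville equations describe efficient scores in such semiparametric problems; see Klaassen and Wellner [13]. An equation of this type appears below.

**Discussion.** The works on error rates use the observations themselves, and the works on ranks concern first-order efficiency. The effect we measure is of order $1/n$ in the error exponent, and we know of no earlier determination of it. We borrow four techniques: leave-out refinement [8], linearization of rank statistics [5], tilting combined with a local limit theorem [2, 15], and the integration by parts behind the van Trees inequality [10].

## 3 Theoretical Analysis

### 3.1 General Setup of the Problem

We use the model of [12] with identically distributed lists. A set $S$ of $m=dn$ DE genes is chosen uniformly, where $d\in(0,1)$ is fixed and known. Put $z_i=1\{i\in S\}$. Given $S$, the statistics $T_i^j$ are independent, with continuous distribution function $\widetilde F$ if $z_i=1$ and $F$ otherwise. List $j$ reports the ranks $R_i^j$ of these statistics, smallest first.

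Let $F^*=d\widetilde F+(1-d)F$ and $U_i^j=F^*(T_i^j)$. The densities of $U_i^j$ in the two classes can be written as

$$g_1=p/d,\qquad g_0=(1-p)/(1-d),$$

where $p(u)$ is the probability that a gene at quantile $u$ is DE. Put $\ell=\operatorname{logit}p$.

As in [12], a classifier selects exactly $m$ genes, and its loss is the expected fraction of misclassified genes. We compare three losses:

- $\mathcal L_{\rm Bayes}$, the smallest loss given the statistics and their distributions;
- $\mathcal L_{\rm Rank}$, the smallest loss given the ranks and the distributions;
- $\mathcal L_{\rm PC}$, the loss of PC-Ranker, which is given only the ranks and $m$.

Clearly $\mathcal L_{\rm Bayes}\le\mathcal L_{\rm Rank}\le\mathcal L_{\rm PC}$.

### 3.2 Main Results

The assumptions are stated in Section 3.5. The first is implied by the assumption of [12]. The second asks that $p$ be smooth inside $(0,1)$, with a controlled derivative at the ends.

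**Theorem 3.2.1.** *Under Assumption 3.5.1,*

$$\lim_{n\to\infty}\ \sup_{J\ge2}\ \frac1J\log\frac{\mathcal L_{\rm PC}}{\mathcal L_{\rm Bayes}}=0 .$$

For each fixed $J\ge2$ this says that $\mathcal L_{\rm PC}/\mathcal L_{\rm Bayes}\to1$. In particular PC-Ranker attains the exponent $\rho$ of [12].

To state the second theorem, let $\nu$ be the probability density proportional to $\sqrt{g_0g_1}$. Let $\Gamma$ be the Green function of $-\psi''+I\psi$ on $[0,1]$ with zero boundary values, where $I=p(1-p)\ell'^2$. Define

$$H(u,v)=\ell'(u)\Gamma(u,v)\ell'(v),\qquad 
\kappa=\frac14\left\{\int H(u,u)\,\nu(du)-\iint H(u,v)\,\nu(du)\nu(dv)\right\}.$$

**Theorem 3.2.2.** *Under Assumptions 3.5.1 and 3.5.2 we have $0<\kappa<\infty$. As $n\to\infty$, uniformly in $J\ge2$,*

$$\log\frac{\mathcal L_{\rm PC}}{\mathcal L_{\rm Bayes}}=\frac{\kappa J}{n}+o\Big(1+\frac Jn\Big),
\qquad
\log\frac{\mathcal L_{\rm Rank}}{\mathcal L_{\rm Bayes}}=\frac{\kappa J}{n}+o\Big(1+\frac Jn\Big).$$

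Under these assumptions, a rank-based classifier can therefore match $\mathcal L_{\rm Bayes}$ up to a factor $1+o(1)$ if and only if $J=o(n)$. If $J/n\to\lambda<\infty$, ranking multiplies the loss by $e^{\kappa\lambda}$, and not knowing the distributions costs nothing further.

### 3.3 Motivation

A gene at quantile $u$ has normalized rank $u+D(u)$, where $D$ is of order $n^{-1/2}$. Its log odds are perturbed by about $\ell'(u)D(u)$, and over all lists these errors have variance of order $J/n$.

Part of $D$ can be recovered from the labels of the other genes. If a stretch of one list holds more DE genes than usual, it probably sits at quantiles where $p$ is larger than its ranks suggest. PC-Ranker turns this excess into a correction for that list by applying an estimate of $H$. The constant $\kappa$ measures what cannot be recovered.

### 3.4 Notation

Put $L=\log n$ and $N=n-2$. Constants $c,C>0$ depend only on $d$ and $p$. We write $\|\cdot\|$ for the $L^2$ norm of a function or a kernel, and we identify kernels with integral operators. The modulus of continuity of $p$ is $\omega$. Further,

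$$\Lambda_i=\sum_j\ell(U_i^j),\qquad \Gamma_0(u,v)=u\wedge v-uv,$$

$$\beta=\Big(\int\sqrt{g_0g_1}\Big)^2,\qquad \sigma^2=2\operatorname{Var}_\nu\ell,\qquad q_J=\frac{2\beta^J}{\sigma\sqrt{2\pi J}} .$$

We argue along an arbitrary sequence $J=J(n)$, which gives the stated uniformity.

### 3.5 Proposed Classifier and Assumptions

A *block* is a set of consecutive ranks. After normalization we identify it with a subinterval of $(0,1]$, and the point $0$ joins the first block. Ties and undefined cases are resolved arbitrarily.

**Few lists ($J<L^2$).** Put $r_i^j=R_i^j/n$, and split the ranks into blocks of size between $n^{3/4}$ and $2n^{3/4}$.

1. Define $\hat\gamma\ge0$ by setting $d(1-d)\hat\gamma^2$ equal to the average of $(\frac12-r_i^j)(\frac12-r_i^{j'})$ over all $i$ and $j\ne j'$.
2. On each block, let $\hat\gamma(\hat p-d)$ be the average of $\frac12-r_i^{j'}$ over the triples with $j\neq j'$ and $r_i^j$ in the block.
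3. Select the $m$ genes with the largest values of $\sum_j\operatorname{logit}\hat p(r_i^j)$.

**Many lists ($J\ge L^2$).** Every pair of genes $i,k$ plays the following match.

1. Delete $i$ and $k$, and re-rank the other $N$ genes, called the *peers*. Label as DE the $m-1$ peers with the smallest rank sums.
2. Let $\hat Z_j(v)\in\{0,1\}$ be the label of the peer with rank $\lceil Nv\rceil$ in list $j$. Split the ranks into blocks of size between $w=\lceil L^4\rceil$ and $2w$, and let $\mathsf P$ denote averaging over blocks. Put $\hat p=J^{-1}\sum_j\mathsf P\hat Z_j$ and $\hat\ell=\operatorname{logit}\hat p$.
3. Split $[0,1]$ into $K=\lceil L^{1/3}\rceil$ equal *cells*, and write $\bar u$ for the midpoint of the cell containing $u$. On each cell let $\hat b$ be the difference quotient of $\hat\ell$ between its endpoints, except that $\hat b=0$ on the first and last cells. Let $\hat W$ be multiplication by $\hat p(\bar u)(1-\hat p(\bar u))$, and put
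$$\hat\Sigma(u,v)=\hat b(u)\Gamma_0(\bar u,\bar v)\hat b(v),\qquad \hat H=(1+\hat\Sigma\hat W)^{-1}\hat\Sigma .$$
4. Let $c_j$ be the function $\hat H(\hat Z_j-\hat p)$, with its values truncated to $[-L^{-1/2},L^{-1/2}]$. Let $x_i^j$ be the fraction of peers ahead of $i$ in list $j$. Gene $i$ scores $\sum_j(\hat\ell+c_j)(x_i^j)$, gene $k$ is scored likewise, and the larger score wins.

PC-Ranker selects the $m$ genes with the most wins, which is Copeland's rule. Step 3 inverts a $K\times K$ matrix, so the procedure runs in polynomial time.

**Assumption 3.5.1.** *The function $p$ is continuous on $[0,1]$, $0<p<1$, and $\gamma:=\int(\frac12-u)(g_1-g_0)\,du>0$.*

The support and contiguity conditions of [12] give the first two properties. Stochastic domination with unequal means gives the third.

**Assumption 3.5.2.** *The function $p$ is continuously differentiable on $(0,1)$, and $|p'(u)|\le C\{u(1-u)\}^{\alpha-1}$ for some $\alpha>0$.*

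We may and do take $\alpha<1/2$. Both assumptions hold for $T=-|t|$, where $t$ is a central or noncentral $t$-statistic with $f$ degrees of freedom according to the class. Indeed, the likelihood ratio is then an increasing entire function of $t^2/(f+t^2)$, which gives $|p'(u)|\le Cu^{2/f-1}$ near $0$.

We record the consequences of Assumption 3.5.2. Integration gives $\omega(\delta)\le C\delta^\alpha$ and

$$|p(x)-p(u)|+|\ell(x)-\ell(u)|\le C|x-u|\{u(1-u)\}^{\alpha-1},\qquad x\in[0,1].\tag{3.1}$$

Let $\mathcal H$ be the space of $\psi$ with $\psi'\in L^2$ and $\psi(0)=\psi(1)=0$. Its reproducing kernel for $\int\psi'^2$ is $\Gamma_0$, so $\psi(u)^2\le u(1-u)\int\psi'^2$. Since $\int u(1-u)I<\infty$, the form

$$\mathcal Q(\psi)=\int(\psi'^2+I\psi^2)$$

defines an equivalent norm. The Green function $\Gamma$ is its reproducing kernel. We have $\Gamma(u,u)\le u(1-u)$, so $H$ has finite trace and $\|H\|<\infty$.

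Evaluating $\mathcal Q(\Gamma(u,\cdot),\Gamma_0(v,\cdot))$ gives

$$\Gamma(u,v)=\Gamma_0(u,v)-\int\Gamma(u,t)I(t)\Gamma_0(t,v)\,dt.\tag{3.2}$$

Hence $H=(1+\Sigma W)^{-1}\Sigma$, where $\Sigma(u,v)=\ell'(u)\Gamma_0(u,v)\ell'(v)$ and $W$ is multiplication by $p(1-p)$.

Choose a $\mathcal Q$-orthonormal basis $\psi_1,\psi_2,\dots$ of $\mathcal H$ in $C_c^\infty(0,1)$, and put $f_a=\ell'\psi_a$. Then $H(u,v)=\sum_af_a(u)f_a(v)$, so

$$4\kappa=\sum_a\operatorname{Var}_\nu f_a.\tag{3.3}$$

If this sum were zero, each compactly supported $f_a$ would be constant and hence zero. Then $\ell'\equiv0$, which contradicts $\gamma>0$. Thus $0<\kappa<\infty$.

### 3.6 Proof of Theorems 3.2.1 and 3.2.2

#### Proof Outline

**Part I** treats $J<L^2$ by showing that the Bayes loss is stable, in ratio, under perturbation of the scores. The remaining parts assume $J\ge L^2$.

**Part II** describes the peers in a single list.

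**Part III** shows that the optimal losses are governed by exchanges of two genes.

**Part IV** bounds the chance that PC-Ranker decides such a pair wrongly.

**Part V** shows that every rank-based classifier pays the constant $\kappa$.

Assumption 3.5.1 is in force throughout, and $n$ is large.

#### Part I: Few Lists

**Proposition 3.6.1.** *If $2\le J<L^2$, then $\mathcal L_{\rm PC}/\mathcal L_{\rm Bayes}\le e^{2J\eta_n}+o(1)$, where $\eta_n=C\{n^{-1/12}+\omega(3n^{-1/4})\}$.*

*Proof.* The posterior of $S$ given all the $U_i^j$ is proportional to $\exp\sum_{i\in S}\Lambda_i$. Its marginals $\pi_i$ therefore satisfy

$$\pi_i-\pi_k=(e^{\Lambda_i-\Lambda_k}-1)\,\mathbb P(k\in S,\ i\notin S\mid U).\tag{3.4}$$

So the Bayes classifier selects the $m$ largest $\Lambda_i$. The probability in (3.4) is at most $\min(\pi_k,1-\pi_i)$, and $|\Lambda_i-\Lambda_k|\le CJ$. Hence $\pi_i\le e^{CJ}\pi_k$ and $1-\pi_k\le e^{CJ}(1-\pi_i)$ for all $i,k$. As the $\pi_i$ average to $d$, we get $\mathcal L_{\rm Bayes}\ge ce^{-CJ}$.

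Suppose that some other scores are all within $\delta$ of the $\Lambda_i$. Pair each gene $i$ chosen only by the Bayes classifier with a gene $k$ chosen only by the other scores. Then $0\le\Lambda_i-\Lambda_k\le2\delta$. By (3.4), the exchange raises the posterior expected number of errors by

$$2(\pi_i-\pi_k)\le(e^{2\delta}-1)(1-\pi_i+\pi_k).$$

The last factor is the contribution of this pair to the Bayes error. So the posterior loss grows by a factor of at most $e^{2\delta}$.

It remains to estimate $\delta$. We have $\int(\frac12-u)g_z=\gamma(z-d)$. Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to each class, and Hoeffding's inequality to the sums below. Outside an event of probability $e^{-n^{1/4}}$, the empirical distribution function of every list is within $n^{-1/3}$ of the identity, and for all $j\ne j'$ and all blocks $B$,

$$\sum_{i:\,U_i^j\in B}(\tfrac12-U_i^{j'})=n\gamma\int_B(p-d)+O(n^{2/3}),$$

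$$\sum_i(\tfrac12-U_i^j)(\tfrac12-U_i^{j'})=nd(1-d)\gamma^2+O(n^{2/3}).$$

Replacing each $U$ by the corresponding $r$ changes these sums by $O(n^{2/3})$. Thus $\hat p$ is within $O(n^{-1/12})$ of the block average of $p$, and we may take $\delta=J\eta_n$. Finally, $e^{-n^{1/4}}=o(e^{-CL^2})$. ∎

#### Part II: The Behavior of the Peers

From now on $J\ge L^2$. Fix $S$, a DE gene $i$ and a non-DE gene $k$. Let $G_j$ be the empirical distribution function of the peers' values $U_l^j$, so that $x_i^j=G_j(U_i^j)$. Let $Z_j$ be $\hat Z_j$ computed with the true labels. Put

$$D_j(u)=G_j(u)-u,\qquad \xi_j=Z_j-p,\qquad \epsilon_n=1/L+\omega(2n^{-1/3}).$$

We drop $j$ when discussing one list. A list is *regular* if

- (R1) $\|D\|_\infty\le n^{-1/3}$;
- (R2) $\|\mathsf PZ-p\|_\infty\le\epsilon_n$;
- (R3) $\{u:G(u)\in B\}$ has length at most $2|B|$ for every block $B$.

We also use a comparison model $\mathbb P^\circ$. In it, the peers' values are independent and uniform, and given these values the labels are independent Bernoulli$(p(U_l))$. Let $M$ count the DE peers. Up to the order of the peers, our model is $\mathbb P^\circ$ conditioned on $M=m-1$, an event of probability of order $n^{-1/2}$.

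**Lemma 3.6.2.** *A list is irregular with probability at most $e^{-L^2}$. For $s\ge1$, Step 1 misses at least $s$ DE peers with probability at most $e^{-csJ}$.*

*Proof.* Work first under $\mathbb P^\circ$. Condition (R1) fails with probability at most $2e^{-cn^{1/3}}$, by DKW. Given the order statistics, the mean label in a block deviates from its expectation by more than $1/L$ with probability at most $2e^{-2w/L^2}$. Together with (R1), this controls (R2).

For a block of $w'$ ranks, the set in (R3) consists of at most $w'+1$ uniform spacings. It is too long with probability at most $\mathbb P(\mathrm{Bin}(N,2w'/N)\le w')\le e^{-w/4}$. A union bound over blocks, and the factor $C\sqrt n$ for conditioning, prove the first claim.

For the second, take a set $A$ of $s$ DE peers and a set $B$ of $s$ non-DE peers. Sum the normalized ranks of $B$ minus those of $A$ over all lists. The mean is at least $sJ\gamma/2$. Changing one value $U_l^j$ changes the sum by at most $2$ if $l\in A\cup B$, and by at most $2s/N$ otherwise. By McDiarmid's inequality, the sum is nonpositive with probability at most $e^{-sJ\gamma^2/20}$. There are at most $n^{2s}$ choices of $A$ and $B$, and $J\ge L^2$. ∎

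Under Assumption 3.5.2, define for $\psi\in\mathcal H$ the following sum over the peers:

$$\Phi(\psi)=\sum_l\frac{(\psi g_{z_l})'}{g_{z_l}}(U_l)=\sum_l\Big\{\psi'(U_l)+\psi(U_l)\ell'(U_l)\big(z_l-p(U_l)\big)\Big\}.$$

Its terms are independent and have mean $\int(\psi g_z)'=0$. Their second moments in the two classes, weighted by $d$ and $1-d$, add up to $\mathcal Q(\psi)$. Hence

$$\mathbb E\,\Phi(\psi)^2=(N+O(1))\,\mathcal Q(\psi).\tag{3.5}$$

Put $e^*(u)=N^{-1}\Phi\big(\ell'(u)\Gamma(u,\cdot)\big)$. Applying (3.5) to $\ell'(u)\Gamma(u,\cdot)$ and to its $\nu$-average gives

$$n\,\mathbb E\operatorname{Var}_\nu(e^*)\to4\kappa.\tag{3.6}$$

The next lemma says that $e^*$ is the error left after the correction. Its proof is in Appendix A.1.

**Lemma 3.6.3.** *Under Assumption 3.5.2:*

1. *$n\,\mathbb E\|\ell\circ G-\ell\|^2=O(1)$ and $n\,\mathbb E\|\ell\circ G-\ell-\ell'D\|^2\to0$;*
2. *$n\,\mathbb E\langle h,\xi\rangle^2\le C\|h\|^2$ for every $h\in L^2$;*
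3. *$n\,\mathbb E\|\ell'D+H\xi-e^*\|^2\to0$;*
4. *$n\|\mathbb EZ-p\|^2\to0$.*

#### Part III: Optimal Inference with Many Lists

Let $\mathbb Q$ be the law of one list in which $U_i$ and $U_k$ have density $\nu$ and the peers are unchanged. Put $X=\ell(U_i)-\ell(U_k)$. The laws of the list under $S$, and under $S$ with $i$ and $k$ exchanged, are

$$\beta e^{X/2}\,\mathbb Q\qquad\text{and}\qquad\beta e^{-X/2}\,\mathbb Q.\tag{3.7}$$

Let $\mathcal R$ be the $\sigma$-field generated by the ranks. Define

$$h_\pm=\mathbb E_{\mathbb Q}[e^{\pm X/2}\mid\mathcal R],\qquad \beta_n=\beta\,\mathbb E_{\mathbb Q}\sqrt{h_+h_-}\ \ge\beta .$$

We need a local limit theorem, proved in Appendix A.2. Let $f(x)$ be either $e^{x/2}1\{x\le0\}$ or $e^{x/2}1\{x<0\}$.

**Lemma 3.6.4.** *Let $J\to\infty$. For each $J$, let $Y_1,\dots,Y_J$ be independent and bounded by a fixed constant. Suppose the average Wasserstein distance between their laws and the $\mathbb Q$-law of $X$ tends to zero. Then*

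$$\beta^J\,\mathbb Ef\Big(\sum_jY_j\Big)\le(1+o(1))\,q_J,$$

*with equality if the $Y_j$ are symmetric.*

**Proposition 3.6.5.** *If $J\ge L^2$, then*

$$\mathcal L_{\rm Bayes}=(1+o(1))\,2d(1-d)\,n\,q_J,\qquad 
\mathcal L_{\rm Rank}\ge(1-o(1))\,(\beta_n/\beta)^J\,\mathcal L_{\rm Bayes}.$$

*Proof.* By (3.7) and Lemma 3.6.4, both $\mathbb P(\Lambda_i\le\Lambda_k)$ and $\mathbb P(\Lambda_i<\Lambda_k)$ are asymptotic to $q_J$. The Bayes classifier makes at most twice as many errors as there are pairs $i\in S$, $k\notin S$ with $\Lambda_i\le\Lambda_k$. This gives the upper bound on $\mathcal L_{\rm Bayes}$.

For either kind of data, let $\mathcal E_{ik}$ be the event that exchanging $i$ and $k$ strictly increases the likelihood. Maximum likelihood minimizes the probability of selecting a wrong set, and it fails on $\bigcup\mathcal E_{ik}$. A wrong set misclassifies at least two genes. The optimal loss is therefore at least $\frac2n\mathbb P(\bigcup\mathcal E_{ik})$.

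For ranks, the log likelihood ratio of one list is $X^R=\log(h_+/h_-)$, which is bounded. The variable

$$X^0=\ell(G(U_i))-\ell(G(U_k))$$

is $\mathcal R$-measurable, and $X-X^0\to0$ in probability. Hence $X^R-X\to0$ and $h_+h_-\to1$ in probability, under $\mathbb Q$ and under both laws in (3.7).

Under the law proportional to $\sqrt{h_+h_-}\,\mathbb Q$, the variable $X^R$ is symmetric, as is seen by exchanging $i$ and $k$. Changing to this law in every list and using Lemma 3.6.4 gives

$$\mathbb P(\mathcal E_{ik})=\beta_n^J\,\mathbb Ef\Big(\sum_jX_j^R\Big)\sim(\beta_n/\beta)^Jq_J .$$

We now bound intersections. Fix $\epsilon>0$. The probability that $|X^R-X|>\epsilon$ in more than $\epsilon J$ lists is at most $2^J\,o(1)^{\epsilon J}\le\beta^{2J}$. Outside this event, $\mathcal E_{ik}$ implies $\Lambda_i-\Lambda_k\le C\epsilon J$. The same implication is trivial when the statistics are observed.

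Let $\varphi(t)=\log\int g_0^{1-t}g_1^t$. This function is strictly convex and vanishes at $0$ and $1$, and $\log\beta=2\varphi(1/2)$. For two distinct pairs, add their two inequalities and apply Markov's inequality to the exponential. Use the exponent $1/2$ if the pairs are disjoint and $1/3$ otherwise. The probability that both inequalities hold is at most $e^{J(\tau+C\epsilon)}$, where

$$\tau=4\varphi(1/2),\qquad 3\varphi(1/3),\qquad\text{or}\qquad 3\varphi(2/3),$$

according as the pairs are disjoint, share the DE gene, or share the non-DE gene. By strict convexity each value is less than $2\varphi(1/2)$.

For small $\epsilon$, every intersection thus has probability at most $\beta^Je^{-cJ}$. Since $n^2\sqrt Je^{-cJ}\to0$, Bonferroni's inequality gives $\mathbb P(\bigcup\mathcal E_{ik})\sim m(n-m)\mathbb P(\mathcal E_{ik})$. Both lower bounds follow. ∎

The exponent of [12] is the Chernoff exponent $\rho=\min_t\varphi(t)$, and strict convexity gives $\log\beta<\rho$. So the optimal exponent does depend on how $n$ and $J$ grow.

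#### Part IV: Asymptotic Error Analysis

Call a match an *upset* if a DE gene loses to a non-DE gene. Let $\mathcal U$ be the event that our fixed pair is an upset.

**Lemma 3.6.6.** *$\mathcal L_{\rm PC}\le2d(1-d)\,n\,\max_{S,i,k}\mathbb P(\mathcal U)$.*

*Proof.* Suppose there are $y$ upsets and $s$ DE genes are not selected. These genes together have at least $\binom s2+s(n-m)-y$ wins. The $s$ selected non-DE genes together have at most $\binom s2+s(n-m-s)+y$ wins. The first total cannot exceed the second, so $s^2\le2y$. For integers this implies $s\le y$, and the number of errors is $2s$. ∎

Put $e_j=(\hat\ell+c_j)\circ G_j-\ell$. This function depends only on the peers. With $V,V'$ independent of density $\nu$, and the peers held fixed, define

$$\theta_j=\mathbb E\cosh\frac{e_j(V)-e_j(V')}2-1 .$$

Let $\mathcal G$ be the event that at most $J/L$ lists are irregular and Step 1 misses at most $L$ DE peers. Let $\mathcal G_0\subset\mathcal G$ be the event that, in addition, it misses none.

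**Proposition 3.6.7.** *We have $\mathbb P(\mathcal U)\le q_Je^{o(J)}$ and*

$$\mathbb P(\mathcal U)\le(1+o(1))\,q_J\,\mathbb E\big[1_{\mathcal G_0}e^{\sum_j\theta_j}\big]+o(q_J).$$

*Proof.* By Lemma 3.6.2, $\mathbb P(\mathcal G^c)\le2^Je^{-JL}+e^{-cJL}=o(q_J)$. On $\mathcal G$,

$$\|\hat p-p\|_\infty\le\epsilon_n+1/L+2L/w\le3\epsilon_n .$$

So on $\mathcal G$ we have $\|e_j\|_\infty\le C$ for every list, and $\|e_j\|_\infty\le C\epsilon_n+L^{-1/2}$ for every regular list. In particular $\sum_j\theta_j=o(J)$, uniformly on $\mathcal G$.

Condition on peers in $\mathcal G$. Put $\delta_j=e_j(U_i^j)-e_j(U_k^j)$ and $Y_j=X_j+\delta_j$. An upset requires $\sum_jY_j\le0$. By (3.7), this has conditional probability

$$\beta^J\,\mathbb E_{\mathbb Q}\Big[e^{-\sum_j\delta_j/2}f\Big(\sum_jY_j\Big)\Big]=\beta^J\prod_j(1+\theta_j)\ \mathbb E'f\Big(\sum_jY_j\Big).$$

Here $\mathbb E'$ tilts the pair $(U_i^j,U_k^j)$ by $e^{-\delta_j/2}$, and we used the symmetry of $\delta_j$. Under the tilt the $Y_j$ are independent, and the law of $Y_j$ is within Wasserstein distance $C\|e_j\|_\infty$ of that of $X$. Lemma 3.6.4 therefore gives, uniformly on $\mathcal G$,

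$$\mathbb P(\mathcal U\mid\text{peers})\le(1+o(1))\,q_J\,e^{\sum_j\theta_j}.$$

This proves the first claim. The second follows because $\mathbb P(\mathcal G\setminus\mathcal G_0)\le e^{-cJ}$. ∎

For the rest of the proof we also impose Assumption 3.5.2, so that $\epsilon_n\le2/L$. Let $\operatorname{osc}(v)$ be the oscillation of $p$ on the block containing $v$. The derivative bound gives

$$\|\operatorname{osc}\|^2\le C(w/N)^{1+2\alpha}=o(1/n).\tag{3.8}$$

**Lemma 3.6.8.** *There are identically distributed variables $\Delta_j$, with $\Delta_j$ a function of the peers in list $j$ and $n\mathbb E\Delta_j^2\to0$, such that on $\mathcal G_0$ every regular list satisfies*

$$\|e_j-e_j^*\|\le C\|\hat p-p\|+\Delta_j .$$

*Proof.* Let $\Sigma_K,W_K,H_K$ be the operators of Step 3 computed from $p$ instead of $\hat p$. The kernel $\Sigma_K$ converges pointwise to $\Sigma$ and is dominated by $C\{u(1-u)v(1-v)\}^{\alpha-1/2}$. Hence $\|\Sigma_K-\Sigma\|\to0$. Also $W_K\to W$ uniformly. On $\mathcal G$, we have $\|\hat\Sigma-\Sigma_K\|\le CK^2/L$, and the multipliers $\hat W$ and $W_K$ differ by at most $C/L$.

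For any two of these pairs of operators,

$$(1+\Sigma_1W_1)^{-1}\Sigma_1-(1+\Sigma_2W_2)^{-1}\Sigma_2
=(1+\Sigma_1W_1)^{-1}\big[\Sigma_1-\Sigma_2+\Sigma_1(W_2-W_1)\Sigma_2\big](1+W_2\Sigma_2)^{-1}.$$

The inverses are uniformly bounded, because $1+\Sigma W=W^{-1/2}(1+W^{1/2}\Sigma W^{1/2})W^{1/2}$ with $\Sigma$ positive semidefinite. Therefore

$$\|H_K-H\|\to0,\qquad \|\hat H-H_K\|\le CK^2/L\quad\text{on }\mathcal G.\tag{3.9}$$

Now write

$$e_j-e_j^*=(\hat\ell-\ell)\circ G_j+(c_j\circ G_j-H\xi_j)+(\ell\circ G_j-\ell-\ell'D_j)+(\ell'D_j+H\xi_j-e_j^*).$$

The last two terms go into $\Delta_j$, by Lemma 3.6.3.

For the first term, $|\hat\ell-\ell|\le C(|\hat p-\mathsf Pp|+\operatorname{osc})$, and the right side is constant on blocks. By (R3), this term has norm at most $C(\|\hat p-p\|+\|\operatorname{osc}\|)$, and (3.8) applies.

For the second term, let $\Pi$ denote averaging over cells and put $c^0=H_K\xi_j=H_K\Pi\xi_j$. By (R2), $\|\Pi\xi_j\|\le C/L$. Thus $\|c^0\|_\infty\le C\sqrt K/L<L^{-1/2}$, and truncation leaves $c^0$ unchanged. Truncation is a contraction, so (3.9) gives

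$$\|c_j-c^0\|\le C\|\hat p-p\|+CK^2L^{-1}\|\Pi\xi_j\|.$$

If $h$ is constant on cells, (R1) gives $\|h\circ G_j-h\|^2\le8K^2n^{-1/3}\|h\|^2$. Applying this to $c_j-c^0$ and to $c^0$, we obtain

$$\|c_j\circ G_j-H\xi_j\|\le C\|\hat p-p\|+CK^2L^{-1}\|\Pi\xi_j\|+\|(H_K-H)\xi_j\|.$$

By Lemma 3.6.3(2), $n\mathbb E\|\Pi\xi_j\|^2\le CK$ and $n\mathbb E\|(H_K-H)\xi_j\|^2\le C\|H_K-H\|^2$. Since $K^5/L^2\to0$, the last two terms also go into $\Delta_j$. ∎

**Proposition 3.6.9.** *Under Assumption 3.5.2,*

$$\mathbb E\big[1_{\mathcal G_0}e^{\sum_j\theta_j}\big]\le\exp\{\kappa J/n+o(1+J/n)\}.$$

*Proof.* Fix $\epsilon>0$, and let $\iota_j$ indicate that list $j$ is irregular. On $\mathcal G_0$ a regular list has $\|e_j\|_\infty\le CL^{-1/2}$. Hence $\theta_j\le C/L$ and $\theta_j\le\frac{1+o(1)}4\operatorname{Var}_\nu e_j$. The density $\nu$ is bounded, so Lemma 3.6.8 gives, for every list,

$$\theta_j\le A_j+C_\epsilon\|\hat p-p\|^2+C\iota_j,\qquad 
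A_j=\min\Big\{\frac CL,\ \frac{1+\epsilon}4\operatorname{Var}_\nu e_j^*+C_\epsilon\Delta_j^2\Big\}.$$

Put $\zeta_j=(1-\iota_j)(\mathsf PZ_j-p)$. These functions are i.i.d. and satisfy $\|\zeta_j\|\le\epsilon_n$. By Lemmas 3.6.2 and 3.6.3(4), together with (3.8), $\|\mathbb E\zeta_j\|^2=o(1/n)$. On $\mathcal G_0$ it follows that

$$J\|\hat p-p\|^2\le3\Theta^2+o(J/n)+3\sum_j\iota_j,\qquad 
\Theta=J^{-1/2}\Big\|\sum_j(\zeta_j-\mathbb E\zeta_j)\Big\|.$$

We have $\mathbb E\Theta\le\epsilon_n$, and McDiarmid's inequality gives $\mathbb P(\Theta>(1+t)\epsilon_n)\le e^{-t^2/2}$. So $\mathbb Ee^{\lambda\Theta^2}\to1$ for every fixed $\lambda$.

The variables $A_j'=A_j+C'_\epsilon\iota_j$ are i.i.d. for any constant $C_\epsilon'$. Since $A_j\le C/L$, equation (3.6) and Lemma 3.6.2 give

$$\mathbb Ee^{(1+\epsilon)A_j'}\le1+(1+\epsilon)^2(\kappa+o(1))/n .$$

Hölder's inequality with exponent $1+\epsilon$ now bounds the expectation in the proposition by

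$$(1+o(1))\exp\{(1+\epsilon)(\kappa+o(1))J/n\}.$$

As $\epsilon$ is arbitrary, the result follows. ∎

#### Part V: Sub-optimality of Every Rank-Based Classifier

**Proposition 3.6.10.** *Under Assumption 3.5.2, $\liminf n(\beta_n/\beta-1)\ge\kappa$.*

*Proof.* All expectations are under $\mathbb Q$. Put $\mathsf v=\operatorname{Var}(X\mid\mathcal R)$, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal R$. Then

$$h_+h_-=\mathbb E\big[\cosh\tfrac{X-X'}2\mid\mathcal R\big]\ge1+\mathsf v/4,$$

so $\beta_n/\beta\ge1+\mathbb E\mathsf v/8-\mathbb E\mathsf v^2/128$.

By Lemma 3.6.3(1), $\mathbb E(X-X^0)^2=O(1/n)$. Also $X-X^0$ is bounded, and it is uniformly $o(1)$ on regular lists. Hence $\mathbb E\mathsf v^2\le\mathbb E(X-X^0)^4=o(1/n)$. It remains to show that $\liminf n\mathbb E\mathsf v\ge8\kappa$.

Let $\mu_l$ be the density of $U_l$ under $\mathbb Q$, and put

$$\Phi_a=\sum_{l=1}^n\frac{(\psi_a\mu_l)'}{\mu_l}(U_l),\qquad B_a=f_a(U_i)-f_a(U_k).$$

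The flow of $\dot u=\psi_a(u)$ consists of increasing diffeomorphisms of $[0,1]$, which move only a compact subset of $(0,1)$. Applied to all $n$ coordinates, it preserves each region on which the ranks are constant. Change variables by this flow in the integrals of $\prod_l\mu_l$ and $X\prod_l\mu_l$ over such a region, and differentiate at time zero. For every $\mathcal R$-measurable $h$, this gives

$$\mathbb E[h\Phi_a]=0,\qquad \mathbb E[hX\Phi_a]=-\mathbb E[hB_a].\tag{3.10}$$

Fix an integer $A$, and define

$$\hat B_a=f_a(G(U_i))-f_a(G(U_k)),\qquad \Psi=\frac1n\sum_{a\le A}\hat B_a\Phi_a,\qquad s_A=\sum_{a\le A}\mathbb EB_a^2 .$$

The $\hat B_a$ are bounded and $\mathcal R$-measurable, and $\hat B_a-B_a\to0$ in probability. With $\tilde X=X-\mathbb E[X\mid\mathcal R]$, equation (3.10) gives $-n\mathbb E[\tilde X\Psi]\to s_A$.

Next, $\Phi_a=\Phi(\psi_a)+O(1)$ and $\mathbb E\Phi_a^4=O(n^2)$. In the limit of $n\mathbb E\Psi^2$ we may therefore replace $\hat B_a$ by $B_a$ and $\Phi_a$ by $\Phi(\psi_a)$. These two families are independent, so (3.5) and orthonormality give $n\mathbb E\Psi^2\to s_A$.

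Expanding $\mathbb E(\tilde X+\Psi)^2\ge0$ yields $\liminf n\mathbb E\mathsf v\ge s_A$. By (3.3), $s_A\to8\kappa$ as $A\to\infty$. ∎

#### Proof of the Main Results

For $J<L^2$, Theorem 3.2.1 follows from Proposition 3.6.1, since $\eta_n\to0$. For $J\ge L^2$, it follows from Lemma 3.6.6 and Propositions 3.6.5 and 3.6.7.

Now impose Assumption 3.5.2. For $J<L^2$ we have $J\eta_n\to0$ and $J/n\to0$, so Proposition 3.6.1 gives Theorem 3.2.2. For $J\ge L^2$,

$$\frac{\kappa J}n-o\Big(1+\frac Jn\Big)\le\log\frac{\mathcal L_{\rm Rank}}{\mathcal L_{\rm Bayes}}\le\log\frac{\mathcal L_{\rm PC}}{\mathcal L_{\rm Bayes}}\le\frac{\kappa J}n+o\Big(1+\frac Jn\Big).$$

The first inequality follows from Propositions 3.6.5 and 3.6.10. The last follows from Lemma 3.6.6 and Propositions 3.6.5, 3.6.7 and 3.6.9. ∎

## 4 Conclusion

In the model of [12] with identically distributed lists, ranks alone attain the limiting Bayes loss as soon as there are two lists, and they attain the optimal exponent however $n$ and $J$ grow. For smooth likelihood ratios, the price of ranks is the factor $\exp\{\kappa J/n+o(1+J/n)\}$, which PC-Ranker attains without knowing the distributions.

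These statements concern PC-Ranker and not the original PR-Ranker. They are asymptotic in $n$, and we have not tuned the block sizes or run simulations. The exact price for lists of unequal quality, or for an unknown number of DE genes, is not addressed here.

## Appendix

### A.1 Proof of Lemma 3.6.3

Write $U_{(r)}$ for the peers' order statistics, $z_{(r)}$ for their labels, and $y_r=z_{(r)}-p(U_{(r)})$. Under $\mathbb P^\circ$, given the order statistics, any sum of at least $N-2$ labels has characteristic function bounded by $e^{-cNt^2}$ on $[-\pi,\pi]$. Fourier inversion gives $\mathbb P^\circ(M=m-1\mid U)\le CN^{-1/2}$. Hence

$$\mathbb E\,Y\le C\,\mathbb E^\circ Y\quad\text{for every nonnegative function $Y$ of the order statistics.}\tag{A.1}$$

If $b_1,\dots,b_N$ are functions of the order statistics, we also have

$$\mathbb E\Big(\sum_rb_ry_r\Big)^2\le C\,\mathbb E^\circ\sum_rb_r^2.\tag{A.2}$$

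To see this, note that $|\mathbb E^\circ[y_re^{itz_{(r)}}\mid U]|\le|t|$. Expanding the square gives

$$\Big|\mathbb E^\circ\Big[\Big(\sum_rb_ry_r\Big)^2e^{itM}\,\Big|\,U\Big]\Big|\le(1+Nt^2)e^{-cNt^2}\sum_rb_r^2 .$$

Now invert, and divide by $\mathbb P^\circ(M=m-1)\ge cN^{-1/2}$.

**Part (1).** By (A.1) we may work under $\mathbb P^\circ$. There $N\mathbb E^\circ D(u)^2=u(1-u)$, and $\sqrt ND(u)$ has bounded fourth moment. By (3.1), both integrands, multiplied by $N$, have expectation at most $C\{u(1-u)\}^{2\alpha-1}$. For the second integrand this expectation tends to zero at each $u$, by differentiability. Dominated convergence applies.

**Parts (2) and (3).** Put $G^{-1}(v)=U_{(\lceil Nv\rceil)}$. We first claim that

$$N\,\mathbb E\|p\circ G^{-1}-p+p'D\|^2\to0.\tag{A.3}$$

Again we work under $\mathbb P^\circ$. At each $v$, Bahadur's representation of uniform quantiles states that $\sqrt N(G^{-1}(v)-v+D(v))\to0$ in probability. Bounded fourth moments and (3.1) then give pointwise convergence of the expected integrand.

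For $1/N\le v\le1-1/N$ we have $N\mathbb E^\circ(G^{-1}(v)-v)^2\le Cv(1-v)$, which gives the same dominating function as in part (1). The two end intervals contribute $O(N^{-2\alpha})$, by Hölder continuity. This proves (A.3).

For $h\in L^2$, let $\bar h_r$ be its average on $((r-1)/N,r/N]$. Then

$$\langle h,\xi\rangle=\frac1N\sum_r\bar h_ry_r+\langle h,\,p\circ G^{-1}-p\rangle .$$

Together with (A.2), (A.3) and $N\mathbb E\|p'D\|^2\le C$, this proves part (2).

Define the remainder $\operatorname{Rem}(h)$ by

$$\langle h,\xi\rangle=\frac1N\sum_lh(U_l)\big(z_l-p(U_l)\big)-\langle h,p'D\rangle+\operatorname{Rem}(h).\tag{A.4}$$

The same bounds give $N\mathbb E\operatorname{Rem}(h)^2\le C\|h\|^2$. For continuous $h$, we have $N\mathbb E\operatorname{Rem}(h)^2\to0$ by (A.3) and by (A.2) with $b_r=\bar h_r-h(U_{(r)})$. By approximation, this holds for every $h\in L^2$.

Apply (A.4) with $h=H(u,\cdot)$. Since $\|H\|<\infty$, dominated convergence gives $N\mathbb E\int\operatorname{Rem}(H(u,\cdot))^2du\to0$.

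Finally, differentiate (3.2) in $v$, using $\partial_v\Gamma_0(t,v)=1\{v\le t\}-t$, and average over $v=U_l$. This yields

$$D(u)-\int\Gamma(u,t)I(t)D(t)\,dt=\frac1N\sum_l\partial_v\Gamma(u,U_l).$$

Multiply by $\ell'(u)$ and use $I=\ell'p'$. Combined with (A.4), this shows that

$$\ell'(u)D(u)+(H\xi)(u)=e^*(u)+\operatorname{Rem}(H(u,\cdot)),$$

which proves part (3).

**Part (4).** Fix $v$, and put $r=\lceil Nv\rceil$ and $V=U_{(r)}$. Under $\mathbb P^\circ$, given $V=u$, the number $M'$ of DE genes among the other peers is a sum of independent Bernoulli variables. Of these, $r-1$ have mean $u^{-1}\int_0^up$, and $N-r$ have mean $(1-u)^{-1}\int_u^1p$.

Let $\chi_u$ be the conditional characteristic function of $M'-m+1$, so that $|\chi_u(t)|\le e^{-cNt^2}$. Fourier inversion gives

$$\mathbb EZ(v)-p(v)=\frac{\int_{-\pi}^{\pi}\mathbb E^\circ\big[\{p(V)-p(v)+p(V)(1-p(v))(e^{it}-1)\}\chi_V(t)\big]\,dt}{2\pi\,\mathbb P^\circ(M=m-1)}.\tag{A.5}$$

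Consequently

$$|\mathbb EZ(v)-p(v)|\le C\,\mathbb E^\circ|p(V)-p(v)|+CN^{-1/2}.$$

As before, $N(\mathbb EZ(v)-p(v))^2$ is dominated by $C\{v(1-v)\}^{2\alpha-1}$ on $[1/N,1-1/N]$, and the end intervals contribute $O(N^{-2\alpha})$. It suffices to prove pointwise convergence to zero.

The variable $\sqrt N(V-v)$ converges in law to a centered normal variable $Y$, and it is bounded in $L^2$. The conditional mean of $M'-m+1$ is $N\lambda(V-v)+o_P(\sqrt N)$, and its conditional variance divided by $N$ tends to $\tau^2>0$. Here $\lambda$ and $\tau$ depend only on $v$.

Substitute $t=s/\sqrt N$ in (A.5). Then $\sqrt N(\mathbb EZ(v)-p(v))$ converges to a constant multiple of

$$\int_{\mathbb R}\mathbb E\Big[\big\{p'(v)Y+is\,p(v)(1-p(v))\big\}\,e^{is\lambda Y-\tau^2s^2/2}\Big]\,ds .$$

The integrand changes sign under $(s,Y)\mapsto(-s,-Y)$, so the integral is zero. ∎

### A.2 Proof of Lemma 3.6.4

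The variable $X$ is symmetric with variance $\sigma^2$. Its support is a nondegenerate interval, so its characteristic function has modulus less than one away from the origin.

Let $\chi$ be the characteristic function of $\sum_jY_j$. The average variance of the $Y_j$ tends to $\sigma^2$, and boundedness gives

$$|\chi(t)|\le\exp\{-(1+o(1))J\sigma^2t^2/2+CJt^4\}.$$

For fixed $0<t_0<t_1$, the arithmetic–geometric mean inequality and the Wasserstein hypothesis show that $|\chi(t)|$ is exponentially small in $J$, uniformly on $t_0\le|t|\le t_1$.

Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion now gives

$$\limsup\sqrt J\,\Big|\mathbb Eh\Big(\sum_jY_j\Big)\Big|\le\frac{|\int h|}{\sigma\sqrt{2\pi}} .$$

If the $Y_j$ are symmetric, then $\chi(s/\sqrt J)\to e^{-\sigma^2s^2/2}$ by the central limit theorem. In that case $\sqrt J\,\mathbb Eh(\sum_jY_j)\to\int h/(\sigma\sqrt{2\pi})$.

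An integrable function of bounded variation, whose value at each jump lies between its one-sided limits, can be enclosed between two such functions $h$ with arbitrarily close integrals [16]. Apply this to $f$, and use $\int f=2$. ∎
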